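# A Regularity Lemma for Partial Interventions on Chordal Treatment Graphs, with Optimal Tower Height

Claude

*Autonomous unpublished manuscript*

## Abstract

When only a few of many dependent treatments are set, the others respond, and observational data generally do not determine the resulting success probability. Recent work reads this probability off a decision tree by assuming that the outcome probability is nearly constant on every leaf. We remove that assumption when the independence structure of the treatments is a chordal graph with cliques of size at most ω. We assume finite-valued treatments, overlap η for each treatment given its causal predecessors, an unconfounded outcome, and a subgroup within which the treatment mechanisms do not vary. Then *every* outcome has a decision tree, of depth independent of the number m of treatments, on whose leaves conditioning and intervening agree to within ε, except with probability ε. One tree serves all causal models satisfying these conditions, including those with hidden confounders among the treatments. The depth is a tower of exponentials of height ω − 1, and we prove that this height is optimal for small η. Consequently, an intervention on a bounded number of treatments, chosen without edge directions, nearly matches the best intervention on s treatments. Given the undirected graph, and with the other parameters fixed, it can be learned from O(log m) samples.

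## 1 Introduction

A decision maker who controls many treatments usually changes only a few. What the remaining treatments then do depends on the causal graph among them, which observational data leave undetermined. Anonymous (2026) proposed a way around this: fit a decision tree to the outcome and set the treatments named on a leaf. If the outcome probability is nearly constant everywhere on that leaf, the response of the other treatments is irrelevant, and the observed success rate of the leaf is nearly its interventional success rate.

This argument needs the untouched treatments to have almost no effect. It fails for every shallow tree when, for example, the outcome is a majority vote over many treatments. Only deep leaves then qualify, and these are the large interventions that one wanted to avoid. The question behind that work is therefore open: *does every outcome have a tree of bounded depth whose leaves can be read causally, even though the untouched treatments still matter?*

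There is reason to expect a negative answer. Setting a treatment cuts it off from its causes, so the intervened and observed populations can differ by a likelihood ratio exponential in the depth. A further split may remove one discrepancy and create several more. We show that this can continue to depth Ω(√m) in a graph of maximum degree four.

Our main finding is that the process stops at a depth independent of m when the independence structure of the treatments is undirected and has bounded cliques. This is the case in which independence tests orient no edge. It is also the shape of the unresolved part of every Markov equivalence class of DAGs.

Our contributions, under the assumptions of Section 3.1, are as follows.

**(1) A causal regularity lemma (Section 3.2).** Every outcome has a tree of bounded depth on most of whose leaves conditioning approximates intervening. These leaves can be recognized from the observational distribution and the undirected graph. The best such cell competes with every intervention on s treatments. With staged policies, this last conclusion extends to all equivalence classes of DAGs with bounded undirected cliques.

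**(2) A matching lower bound (Section 3.3).** For fixed ω ≥ 2 and ε ≤ 1/6, for s ≥ 2, and for small η, the worst-case number of treatments needed is a tower of height ω − 1 with Θ(s log(1/η)) on top. The lower bound uses eight-valued treatments and holds with unlimited data, faithfulness, no hidden variables, and randomized actions.

**(3) A finite-sample method (Section 4).** Given the undirected graph and η, a search over cells returns an action with a valid lower confidence bound on its value. For a fixed budget, clique size and accuracy, the sample size is logarithmic in m.

## 2 Related work

**Reading actions off a partition.** The closest work is Anonymous (2026), which introduced the problem. It allows any DAG among the treatments but needs a uniformly accurate partition of the outcome. Its finite-sample bound scales as $\kappa^{-1/2}$, where $\kappa\le 2^{-m}$ bounds the probability of every full configuration from below. We restrict the graph and leave the outcome free, so the two sets of assumptions are complementary.

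**Identification under Markov equivalence.** Possible effects can be enumerated (Maathuis et al., 2009), and complete criteria decide whether a given effect is identified (Jaber et al., 2019; Perković, 2020). Bellot (2023) bounds unidentified effects, using an inequality between c-factors that we also use. These works fix the intervention, and its possible values may be far apart. We show that fixing boundedly many further treatments typically brings them within ε of the observed rate. Lee & Bareinboim (2018) and Park & Lee (2026) characterize possibly optimal intervention sets for subsequent experimentation. Khanzadeh et al. (2026) certify agreement among equivalent models by experiment. We use no experiments.

**Regularity lemmas.** Decision tree regularity lemmas make the influences of a function small under a product distribution (Diakonikolas et al., 2010; Jones, 2016; Alekseev & Filmus, 2025). We borrow their plan of splitting irregular leaves. For independent treatments, however, conditioning already equals intervening. In our setting the test functions grow with the depth, so the usual energy increment argument does not give a bound. Our lower bound follows the idea of Gowers (1997) that each refinement should force an exponentially larger one, with a different construction.

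## 3 Theory: When conditioning can replace intervening

### 3.1 Setup and problem statement

**Setup.** The treatments $T=(T_1,\dots,T_m)$ have finite domains with at least two values, and $Y\in\{0,1\}$ is the outcome. They arise from a recursive structural causal model with independent exogenous variables. An exogenous variable may enter several treatments, so hidden confounding among the treatments is allowed. The noise of $Y$ enters no other variable, and $Y$ has no children.

Covariates $X$ precede the treatments and are independent of the noise of $T$ and $Y$. We work within a subgroup $S$ on which the structural equations of the treatments do not vary with $x$. The outcome may still depend on $x$ arbitrarily. For general covariates, the population results apply at each value $X=x$. We suppress $S$ from the notation.

A *cell* is a pair $(B,b)$, where $B\subseteq[m]$ and $b$ is a value of $T_B$. Write

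$$\mu(t)=P(Y=1\mid T=t),\quad \theta(B,b)=P(Y=1\mid T_B=b),\quad V(B,b)=P(Y=1\mid do(T_B=b)).$$

Thus $V(B,b)$ is the mean of $\mu(T)$ under the intervention. We make no assumption on $\mu$. Let $V_s^\star=\max_{|A|\le s,\,a}V(A,a)$.

**Assumption 3.1 (local overlap).** In some topological order of the treatments, $P(t_j\mid t_{<j})\ge\eta>0$ for all $j$ and $t$.

A *district* $D$ is a maximal set of treatments connected through shared exogenous variables. Its closure $\bar D$ consists of $D$ and its treatment parents. Without hidden confounding, a closure is one treatment together with its parents.

**Definition 3.2.** Let $H$ be a chordal graph on $[m]$ whose cliques have size at most $\omega$. A model *fits* $H$ if there are an ordering of $[m]$ and cliques $C_1,\dots,C_m$ of $H$ such that $C_j$ contains the closure of the district of $j$ and all earlier neighbors of $j$. A model is *admissible* if it generates $P$, fits $H$, and satisfies Assumption 3.1.

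**Lemma 3.3.** *(i) If the d-separations among the treatments are exactly the separations of an undirected graph $H$, then $H$ is chordal and the model fits $H$. (ii) Every DAG model fits the graph obtained from its skeleton by going backward through a topological order and joining the earlier neighbors of each vertex.*

Case (i) is our main one. There, $H$ is determined by $P$ under faithfulness, and one $H$ serves the whole equivalence class, including its confounded members. Case (ii) shows that the results apply to any DAG, with $\omega$ measuring its width.

**Problem statement.** Given $P$, $H$ and $\eta$, we seek cells with $|B|$ bounded independently of $m$ such that $V(B,b)\approx\theta(B,b)$ in all admissible models. We also want one of these cells to compete with $V_s^\star$.

### 3.2 Reading off interventional probabilities for an arbitrary outcome

We first define an observable interval that contains the interventional probability. It uses bounded reweightings, as in sensitivity analysis (Tan, 2006).

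**Definition 3.4.** A *frame* of $B$ is a family of cliques $C_j\ni j$ of $H$, one for each $j\in B$, such that, for some ordering of $B$, each $C_j$ contains all earlier neighbors of $j$ in $B$. A *tilt* is a function $\rho(t)=\prod_{j\in B}\rho_j(t_{C_j})$, for some frame, with $1\le\rho_j\le\eta^{-\omega}$. Put

$$\theta_\rho(B,b)=\frac{E[\rho(T)\,Y\mid T_B=b]}{E[\rho(T)\mid T_B=b]}.$$

Let $\underline\theta(B,b)$ and $\overline\theta(B,b)$ be its minimum and maximum over tilts. The cell is *ε-regular* if both are within $\varepsilon$ of $\theta(B,b)$.

**Lemma 3.5.** *In every admissible model, $\underline\theta(B,b)\le V(B,b)\le\overline\theta(B,b)$ for every cell.*

Let $\mathrm{tow}_0(x)=x$ and $\mathrm{tow}_{h+1}(x)=2^{\mathrm{tow}_h(x)}$, and let $\log$ have base two. For a sufficiently large absolute constant $c_1$, define

$$k(r,\varepsilon)=\mathrm{tow}_{\omega-1}\!\Big(c_1\big[r\omega^3\log(1/\eta)+\log(1/\varepsilon)\big]\Big).$$

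**Theorem 3.6 (causal regularity lemma).** *Suppose that an admissible model exists. Let $r\ge1$ and $0<\varepsilon\le1/2$, and let $A_0$ be a union of at most $r$ cliques of $H$. There is a decision tree on the treatments, of depth at most $k(r,\varepsilon)$, that reads $T_{A_0}$ first and satisfies*

$$P\big(\text{the leaf reached by }T\text{ is }\varepsilon\text{-regular}\mid T_{A_0}=a_0\big)\ge1-\varepsilon\qquad\text{for every }a_0.$$

*On each regular leaf, $|V(B,b)-\theta(B,b)|\le\varepsilon$ in all admissible models simultaneously.*

The depth depends neither on $m$, nor on the degrees of $H$, nor on the outcome. For forests it is $(\eta^{-r}/\varepsilon)^{O(1)}$.

The proof splits the unread treatments into conditionally independent parts and attributes each irregularity to one part. The split that follows gets one of $\omega-1$ levels, according to the size of a clique along which that part is attached. An invariant of chordal graphs shows that the number of parts that can act together at a given level is controlled by the splits at *lower* levels only. A martingale argument then bounds the number of splits one level at a time, and each level costs one exponential. All proofs are in Appendix A.

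**Corollary 3.7.** *In the setting of Theorem 3.6, let $s\ge1$, and let $(B,b)$ maximize $\theta$ among ε-regular cells with $|B|\le k(s,\varepsilon)$. In every admissible model,*

$$V(B,b)\ge\underline\theta(B,b)\ge V_s^\star-2\varepsilon.$$

The triple $(S,B,b)$ is an ordinary deterministic subgroup-level action. It may set more than $s$ treatments, and Section 3.3 shows that this is unavoidable.

The corollary extends to arbitrary equivalence classes of DAGs. The undirected components of such a class are chordal, have a common causal order, and are oriented without v-structures in every member (Andersson et al., 1997). A *staged policy* chooses a partial intervention on each component after seeing the values of the earlier components. It can be carried out in every member of the class.

**Corollary 3.8.** *Let the treatments follow a DAG, with no hidden confounders, whose equivalence class has undirected cliques of size at most $\omega$. For $s\ge1$ and $0<\varepsilon\le1$, there is a staged policy, determined by $P$, $\eta$ and the class, that sets at most $s\,k(s,\varepsilon/(2s))$ treatments per individual. Its value is at least $V_s^\star-\varepsilon$ in every member that satisfies Assumption 3.1.*

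### 3.3 The tower is necessary

A randomized partial intervention draws $(B,b)$ independently of the individual and then applies $do(T_B=b)$.

**Theorem 3.9.** *There are absolute constants $c_2,\eta_0>0$ with the following property. For all $\omega\ge2$, $s\ge2$ and $\eta\le\eta_0$, there are a chordal graph $H$ with clique number $\omega$, a distribution $P$ with eight-valued treatments, and a family of admissible DAG models with skeleton $H$ and no v-structures, such that:*

*(i) the distribution of $T$ is faithful to each of these DAGs, and $V_s^\star\ge0.9$ in each;*

*(ii) every randomized partial intervention that always sets fewer than $\mathrm{tow}_{\omega-1}\big(c_2\,s\log(1/\eta)\big)$ treatments has value at most $0.55$ in one of them.*

Hence, for fixed $\omega\ge 2$ and $\varepsilon\le1/6$, Theorem 3.6 and Corollary 3.7 are optimal in this range, up to the constant at the top of the tower. This remains true if a leaf only needs $|V-\theta|\le\varepsilon$ in these DAGs, since the proof of Corollary 3.7 would then give an action of value at least $0.9-2\varepsilon>0.55$.

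Sparsity of the causal graph cannot replace Definition 3.2.

**Proposition 3.10.** *There is an absolute constant $\eta>0$ with the following property. For infinitely many $m$, there are two Markov equivalent DAGs of maximum degree four that differ in one edge, and a distribution whose treatments are faithful to both and satisfy Assumption 3.1. In both, $V_1^\star\ge0.9$. Every randomized partial intervention that always sets fewer than $\sqrt{(m-1)/2}$ treatments has value at most $0.55$ in one of them.*

In particular, the staging in Corollary 3.8 is necessary.

## 4 Method: Selecting a cell by its certified value

Suppose that $H$ and $\eta$ are given, together with $n$ independent observations from the subgroup and an integer budget $k\ge1$.

**Learning procedure.** For each cell with $|B|\le k$, compute

$$\widehat\ell(B,b)=\min_\rho\ \frac{\sum_{i:\,T^{(i)}_B=b}\rho(T^{(i)})\,Y^{(i)}}{\sum_{i:\,T^{(i)}_B=b}\rho(T^{(i)})},$$

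with value zero for an empty cell. Return a maximizer $(\widehat B,\widehat b)$. The ratio is monotone in each table entry of each $\rho_j$ when the others are fixed, so it suffices to try entries in $\{1,\eta^{-\omega}\}$. For fixed $k,\omega,\eta$, the running time is polynomial in $m$ and $n$.

**Theorem 4.1.** *Let the true model be admissible, let $0<\varepsilon\le1/2$ and $0<\delta<1$, and let*

$$n\ge27\,\eta^{-k\omega}\varepsilon^{-2}\big[k\omega\ln(2m/\eta)+\ln(4/\delta)\big].$$

*With probability at least $1-\delta$,*

$$V(\widehat B,\widehat b)\ \ge\ \widehat\ell(\widehat B,\widehat b)-\varepsilon\ \ge\ \max_{|B|\le k,\,b}\underline\theta(B,b)-2\varepsilon.$$

*If $k\ge k(s,\varepsilon)$, the right-hand side is at least $V_s^\star-4\varepsilon$.*

The reported lower bound is valid at every budget, and the tower is needed only for the worst outcomes. For example, suppose that $\mu$ is within $\gamma$ of $\theta(B,b)$ throughout a cell, as Anonymous (2026) assumes. Then $\underline\theta(B,b)\ge\theta(B,b)-\gamma$, so the budget $k=|B|$ already competes with that cell.

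## 5 Conclusion

For chordal treatment structures with bounded cliques and local overlap, every unconfounded outcome has a tree of bounded depth whose leaves can mostly be read causally. Neither edge directions nor hidden confounders among the treatments need to be known. The worst-case depth is a tower of height exactly ω − 1, which measures how much an assumption on the outcome can save. We have not determined the optimal dependence on ε, and our finite-sample result takes the undirected graph as given.

## A Proofs

### A.1 Interventions are tilts

**Proof of Lemma 3.3.** (i) Use a topological order, and let $C_j=\bar D$ for the district $D$ of $j$. Any two vertices of $\bar D$ are joined by a path whose interior treatments are all colliders. They are therefore d-connected given all other treatments, and so they are adjacent in $H$. Thus $C_j$ is a clique.

Consider the subgraph induced by $j$ and its predecessors. The closure of the district of $j$ in this subgraph, with $j$ removed, d-separates $j$ from its remaining predecessors (Richardson, 2003). This set is contained in $C_j$, so all earlier neighbors of $j$ lie in $C_j$. They form a clique, and hence $H$ is chordal.

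(ii) Let $C_j$ consist of $j$ and its earlier neighbors in the completed graph. It is a clique containing the parents of $j$. ∎

**Proof of Lemma 3.5.** For $A\subseteq[m]$, let $Q[A](t)$ be the probability that, for every $j\in A$, the structural equation of $T_j$ returns $t_j$ when its parents are set according to $t$. This function depends only on $A$ and its parents, and it is nonincreasing in $A$. Different districts have independent noise. Hence, for $t_B=b$,

$$P(t)=\prod_DQ[D](t),\qquad P(t\mid do(T_B=b))=\prod_DQ[D\setminus B](t).\tag{1}$$

Tian & Pearl (2002) show that $Q[D](t)=\prod_{j\in D}P(t_j\mid t_{<j})$ in any topological order. Since $|D|\le\omega$, we have $Q[D]\ge\eta^\omega$, and so

$$1\le Q[D\setminus B]/Q[D]\le\eta^{-\omega}.$$

The cliques and ordering of Definition 3.2, restricted to $j\in B$, form a frame. For each district $D$ that meets $B$, choose one $j\in D\cap B$ and let $\rho_j$ be the displayed ratio. Let all other $\rho_j$ equal one. By (1), the interventional law is $P(t)\rho(t)\mathbf 1\{t_B=b\}$. Therefore $V(B,b)=\theta_\rho(B,b)$. ∎

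Equation (1) also shows that the law of $T$ is positive and factorizes over cliques of $H$.

### A.2 Two facts about chordal graphs

We use the following standard facts (Blair & Peyton, 1993). Every vertex subset of $H$ has a *perfect ordering*, in which the earlier neighbors of each vertex form a clique. Moreover, $H$ has a *clique tree*. Its nodes $y$ carry cliques $K_y$, every clique of $H$ lies in some $K_y$, and the nodes containing any given vertex form a subtree. If $H$ is disconnected, we join the trees of its components arbitrarily into one tree.

For a set $M$ of marked nodes, let $B(M)=\bigcup_{y\in M}K_y$. A *region* is a component of the clique tree after $M$ is removed. Its *flap* consists of the vertices in its cliques that lie outside $B(M)$. Call $M$ *closed* if each region has at most two marked neighbors. The next lemma adapts the lowest-common-ancestor closure used, for example, by Fomin et al. (2012).

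**Lemma A.1.** *Let $M$ be closed, and write $B=B(M)$.*

*(i) The flaps partition $[m]\setminus B$, and each clique meets at most one flap. Each flap has at most $2\omega$ neighbors in $B$. Enlarging $M$ refines the flaps.*

*(ii) For every clique $C$, there is a closed $M'\supseteq M$ with at most two new nodes and $C\subseteq B(M')$, such that every vertex of $B(M')\setminus B$ is adjacent to all of $C\cap B$.*

**Proof.** (i) The subtree of a vertex outside $B$ avoids $M$, so it lies in one region. Since every clique lies in some $K_y$, this gives the partition, clique and refinement claims. If $y$ is in a region and $v\in K_y\cap B$, then the subtree of $v$ contains the path from $y$ to a marked neighbor of that region. So all neighbors of the flap in $B$ lie in at most two cliques.

(ii) Choose $y$ with $C\subseteq K_y$. If $y$ is marked, do nothing. If its region has at most one marked neighbor, mark $y$. The claims are clear in both cases.

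Otherwise the region has two marked neighbors $x,x'$. Mark $y$ and the median $z$ of $x,x',y$, which is the node common to the three paths between them. The node $z$ lies in the region, and it separates $x$, $x'$ and, if $y\ne z$, $y$ from one another. The result is therefore closed. Each vertex of $C\cap B$ belongs to $K_y$ and to $K_x$ or $K_{x'}$, and hence to $K_z$. Thus both new cliques contain $C\cap B$. ∎

By (i) and the clique factorization, **the flaps are mutually independent given $T_B$**.

For a perfect ordering of $B$, let $N_d(B)$ count the vertices with at most $d$ earlier neighbors. The invariance in the next lemma is classical. The last inequality is what makes the construction terminate early.

**Lemma A.2.** *The number $N_d(B)$ does not depend on the perfect ordering. For $u\notin B$, we have $N_d(B\cup\{u\})\le N_d(B)+1$. If $u$ is adjacent to all of some clique of size $d+1$ in $B$, then $N_d(B\cup\{u\})\le N_d(B)$.*

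**Proof.** Let $d_j$ be the number of earlier neighbors of $j$, and put $p_B(x)=\sum_{j\in B}x^{d_j}$. Counting nonempty cliques by their last vertex gives

$$\sum_{\text{cliques }C\subseteq B}(x-1)^{|C|}=1+(x-1)\,p_B(x),$$

where the empty clique is included. So $p_B$ does not depend on the ordering.

Let $U$ be the set of neighbors of $u$ in $B$. The cliques containing $u$ correspond to the cliques of $U$, and hence

$$p_{B\cup\{u\}}(x)=p_B(x)+1+(x-1)\,p_U(x).$$

Summing the coefficients of $x^0,\dots,x^d$ gives

$$N_d(B\cup\{u\})=N_d(B)+1-[x^d]\,p_U.$$

Suppose that $U$ contains a clique of size $d+1$. Then some vertex of $U$ has at least $d$ earlier neighbors in a perfect ordering of $U$. The first such vertex has exactly $d$, because otherwise its last earlier neighbor would also have at least $d$. Thus $[x^d]\,p_U\ge1$. ∎

### A.3 Proof of Theorem 3.6

Put $\Gamma=\eta^{-2\omega^2}$.

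**1) Factoring a tilt.** Let $M$ be closed, let $B=B(M)$, and fix a value $b$ and a tilt $\rho$. For a flap $F$, let $J_F$ be the set of $j\in B$ whose frame clique $C_j$ meets $F$. By Lemma A.1(i), these sets are disjoint and $|J_F|\le2\omega$. Call $F$ *active* if $J_F\ne\varnothing$, and in that case define

$$\lambda_F=\frac{\prod_{j\in J_F}\rho_j}{E\big[\prod_{j\in J_F}\rho_j\mid T_B=b\big]},\qquad W_F=\bigcup_{j\in J_F}C_j\setminus B.$$

On the cell, $\lambda_F$ has mean one, takes values in $(0,\Gamma]$, and depends only on the treatments in $W_F\subseteq F$. Also $|W_F|\le2\omega^2$. Factors with $C_j\subseteq B$ are constant on the cell. Independence of the flaps therefore gives

$$\theta_\rho(B,b)=E\Big[\mu\prod_{F\text{ active}}\lambda_F\ \Big|\ T_B=b\Big].\tag{2}$$

The *level* of an active flap is

$$\min_{j\in J_F}|C_j\cap B|-1\ \in\ \{0,\dots,\omega-2\}.$$

The ordering of a frame is perfect, and $j$ has at most $|C_j\cap B|-1$ earlier neighbors in it. Since the sets $J_F$ are disjoint,

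$$\#\{\text{active flaps of level}\le d\}\le N_d(B).\tag{3}$$

**2) Growing the tree.** Start with no marked nodes and apply Lemma A.1(ii) to the cliques that make up $A_0$. The resulting set $B$ has at most $k_0=2r\omega$ vertices. Read these treatments, beginning with $A_0$.

If the current cell is ε-regular, stop. Otherwise choose a tilt with $|\theta_\rho-\theta|>\varepsilon$, and list its active flaps $F^1,F^2,\dots$ by nondecreasing level. We have

$$\prod_a\lambda_{F^a}-1=\sum_a(\lambda_{F^a}-1)\prod_{a'<a}\lambda_{F^{a'}}.$$

By (2) and $\sum_{a\ge1}2^{-a}=1$, there are an index $a$ and a sign such that

$$g=\pm(\lambda_{F^a}-1)\prod_{a'<a}\lambda_{F^{a'}}\qquad\text{satisfies}\qquad E[g\mu\mid T_B=b]>\varepsilon2^{-a}.\tag{4}$$

Apply Lemma A.1(ii) in turn to each $C_j$ with $j\in J_{F^a}$, and read the new treatments. We call this a *step*. Its *rank* is $a$, its *target* is $F^a$, and its *level* is that of $F^a$.

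A step reads at most $4\omega^2$ treatments, including the nonempty set $W_{F^a}$. The process ends because a full configuration is regular. Fixing all choices deterministically gives a decision tree.

**3) Few steps have small rank.** Fix the values read initially, and condition on them throughout. For an integer $n\ge1$, put

$$L(n)=\big\lceil36\,\omega^8n^2(2\Gamma)^{4n}\varepsilon^{-8}\big\rceil.$$

We claim that

$$p:=P\big(\text{at least }L(n)\text{ steps have rank}\le n\big)\le\varepsilon/\omega.\tag{5}$$

Write $L=L(n)$ and $w=2\omega^2n$. For $i\le L$, let $\mathcal H_i$ be the tree node at which the $i$th step of rank at most $n$ begins. Let $g_i$ and $F_i$ be its function (4) and its target. If there is no such step, let $\mathcal H_i$ be the final leaf, with $g_i=0$ and $F_i=\varnothing$.

The node $\mathcal H_i$ determines all earlier nodes. Given $\mathcal H_i$, the law of $T$ is $P$ conditioned on the cell of that node. Moreover, $|g_i|\le\Gamma^n$, and $g_i$ depends on at most $w$ unread treatments. The factor $\lambda_{F_i}-1$ has mean zero and is independent of the other flaps. Therefore

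$$E[f\,g_i\mid\mathcal H_i]=0\quad\text{whenever, given }\mathcal H_i,\ f\text{ does not depend on }T_{F_i}.\tag{6}$$

Fix $i$ and condition on $\mathcal H_i$. Let $W$ be the set of unread treatments on which $g_i$ depends. For $v\in W$ and $i'>i$, let $I_{i',v}$ indicate that $v$ is the smallest element of $W\cap F_{i'}$. This indicator is determined by $\mathcal H_{i'}$. Put $Z_v=\sum_{i'>i}I_{i',v}\,g_{i'}$. By (6), targets that miss $W$ contribute nothing, so

$$E\Big[g_i\sum_{i'>i}g_{i'}\ \Big|\ \mathcal H_i\Big]=\sum_{v\in W}E[g_iZ_v\mid\mathcal H_i].$$

The summands of $Z_v$ are orthogonal. To see this, suppose that $i'<i''$ and $I_{i',v}=I_{i'',v}=1$. Both targets contain $v$ and flaps refine, so $F_{i''}\subseteq F_{i'}$. The set $F_{i''}$ also avoids $W_{F_{i'}}$, which has been read. But $g_{i'}$ depends only on $W_{F_{i'}}$ and on flaps disjoint from $F_{i'}$. Hence (6) applies at step $i''$.

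It follows that $E[Z_v^2\mid\mathcal H_i]\le L\Gamma^{2n}$. By Cauchy–Schwarz,

$$E\Big[\Big(\sum_{i\le L}g_i\Big)^2\Big]\le L\Gamma^{2n}+2L\,w\sqrt L\,\Gamma^{2n}\le3w\Gamma^{2n}L^{3/2}.$$

Using (4) and $0\le\mu\le1$, we get

$$\varepsilon2^{-n}Lp\le E\Big[\mu\sum_{i\le L}g_i\Big]\le\sqrt{3w}\,\Gamma^nL^{3/4}.$$

The choice of $L$ now gives (5).

**4) Induction on the level.** Define $k_{d+1}=k_d+4\omega^2L(k_d)$. By (5) and a union bound, the following holds with probability at least $1-\varepsilon$: for every $d\le\omega-2$, fewer than $L(k_d)$ steps have rank at most $k_d$.

On this event, we show by induction that fewer than $L(k_d)$ steps have level $d$. Assume this for all levels below $d$. The initial reading and the steps of level below $d$ then add at most $k_d$ vertices in total.

By Lemma A.1(ii), every vertex added by a step of level at least $d$ is adjacent to all of a clique $C_j\cap B$ of size at least $d+1$. By Lemma A.2, such vertices never increase $N_d$. Thus $N_d(B)\le k_d$ throughout the process. By (3) and the order of the flaps, every step of level $d$ has rank at most $k_d$. This completes the induction.

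On this event, the process therefore stops at a regular cell after reading at most $k_{\omega-1}$ treatments. Cut the tree off at that depth. The probability bound holds given every initial reading, and hence given every $a_0$.

**5) The size of the bound.** Since $\eta\le1/2$, we have $n+4\omega^2L(n)\le2^{\beta n}\varepsilon^{-8}$ for all $n\ge1$, with some $2\le\beta=O(\omega^2\log(1/\eta))$. Put $x=\beta k_0+8\log(1/\varepsilon)$. Then $k_0\le x$, $k_1\le2^x$ and $k_{d+1}\le2^{xk_d}$.

Using $2x\le2^x$, induction gives $2xk_d\le\mathrm{tow}_d(3x)$ for $d\ge1$. Hence $k_{\omega-1}\le\mathrm{tow}_{\omega-1}(3x)\le k(r,\varepsilon)$. ∎

### A.4 From regular leaves to actions

**Proof of Corollary 3.7.** Fix an admissible model, and let $(A,a)$ attain $V_s^\star$ in it. Put $A_0=\bigcup_{j\in A}C_j$, with the cliques of Definition 3.2. The tilt in the proof of Lemma 3.5 depends only on $T_{A_0}$. So $V(A,a)$ is a weighted average of the numbers $\theta(A_0,\cdot)$, and $\theta(A_0,a_0)\ge V_s^\star$ for some $a_0$.

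Apply Theorem 3.6. The number $\theta(A_0,a_0)$ is the average of $\theta$ over the leaves below $a_0$. Irregular leaves have total weight at most $\varepsilon$, so some regular leaf has $\theta\ge V_s^\star-\varepsilon$. The same inequality holds for the maximizer $(B,b)$. Regularity and Lemma 3.5 finish the proof. ∎

**Proof of Corollary 3.8.** Choose a member $G_0$ satisfying overlap and an action $(A,a)$ with $|A|\le s$ that jointly maximize the value. Let $\tau_1,\dots,\tau_q$ be the components in causal order.

Let $u_i(z)$ be the success probability in $G_0$ when the first $i$ components are set to $z$ and $(A,a)$ is applied to the later ones. Then $u_q=\mu$, and $u_0$ is the maximal value.

Consider component $\tau_i$ after a history $z$. Without an intervention on it, its law is $P(T_{\tau_i}\mid z)$ in every member. If $A\cap\tau_i=\varnothing$, do nothing. The conditional mean of $u_i$ is then $u_{i-1}(z)$.

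Otherwise, apply Corollary 3.7 to this conditional law, with outcome probability $u_i(z,\cdot)$ and accuracy $\varepsilon/(2s)$. Every member satisfying overlap induces an admissible model on $\tau_i$, since it has no v-structure there. The selected cell has $\underline\theta\ge u_{i-1}(z)-\varepsilon/s$. By Lemma 3.5, the conditional mean of $u_i$ is at least this large in every such member.

At most $s$ components meet $A$. Summing the losses and the budgets proves the claim. ∎

### A.5 Proof of Theorem 3.9

Put $\nu=\sqrt{3\eta}$, which we take below a sufficiently small absolute constant. Let $h=\omega-1$ and $n_0=\lfloor s/2\rfloor$.

**1) The graph.** Take a forest with $n_0$ roots and layers $0,\dots,h$. Each vertex $v$ in layer $\ell<h$ has children $v1,\dots,vq_\ell$, so the layer sizes satisfy $n_{\ell+1}=n_\ell q_\ell$. In this proof, the words parent, child and ancestor refer to the forest. Define

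$$\phi_\ell=100^{-\ell},\qquad y_\ell=\phi_\ell^2n_\ell/32,\qquad q_0=\lceil\nu^{-n_0/8}\rceil,\qquad q_\ell=\lceil2^{y_\ell}\rceil\quad(\ell\ge1).$$

For small $\nu$, we have $y_1\ge\nu^{-n_0/16}\ge10^4$. It follows that $y_{\ell+1}=y_\ell q_\ell/10^4\ge2^{y_\ell}$ for $\ell\ge1$. Hence

$$\phi_hn_h\ge y_h\ge\mathrm{tow}_h\big(c_2\,s\log(1/\eta)\big).\tag{7}$$

Let $H$ join every vertex to all its ancestors. Its clique number is $\omega$.

**2) The distribution.** Each treatment consists of three bits $(\alpha_v,\beta_v,\zeta_v)$. The $\beta_v$ are independent fair coins. For a child, $\alpha_{vi}$ equals $\beta_v$, flipped independently with probability $\nu$. For a root, $\alpha_v$ is an independent Bernoulli($\nu$) bit. The bits $\zeta$ are specified in step 3.

For $\ell<h$ and $i\le q_\ell$, let $Z_{\ell,i}$ count the vertices $v$ in layer $\ell$ that have a *mismatch* $\beta_v\ne\alpha_{vi}$. An *alarm* occurs if

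$$Z_{\ell,i}\ge(\nu+\phi_\ell/4)\,n_\ell\quad\text{for some }\ell,i.$$

Set $Y=1$ exactly when every root has $\alpha_v=1$ and there is no alarm.

**3) The DAGs.** For $I=(i_0,\dots,i_{h-1})$ with $i_\ell\in[q_\ell]$, call the child $vi_\ell$ of each layer-$\ell$ vertex *special*. The edges to special children split the forest into vertical paths. Order these paths by increasing layer of their top vertices, and order each path from bottom to top. Orient $H$ by this order to obtain $G_I$.

The earlier neighbors of a vertex are ancestors or lie on its own path. They form a clique. Thus $H$ is chordal, no $G_I$ has a v-structure, and all the $G_I$ are Markov equivalent.

The following mechanisms, with fresh randomness at each vertex, generate the law of $(\alpha,\beta)$ in $G_I$:

- A special child draws $\alpha$ as a fair coin. Any other child copies its parent's $\beta$ with flip probability $\nu$. A root draws $\alpha$ from Bernoulli($\nu$).
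- A non-leaf vertex obtains $\beta$ by copying its special child's $\alpha$ with flip probability $\nu$. A leaf draws $\beta$ as a fair coin.

Let $\zeta$ be independent of $(\alpha,\beta)$ and faithful to these DAGs, with all single-bit conditional probabilities at least $1/3$. Such a law exists near the uniform one, because unfaithful parameters of a discrete Bayesian network have measure zero (Meek, 1995). Every conditional independence of $T$ implies the same independence for $\zeta$, so $T$ is faithful. Every mechanism probability is at least $\nu^2/3=\eta$.

**4) A good action when $I$ is known.** Set every root to $(1,0,0)$ and its special child to $(0,0,0)$. This uses $2n_0\le s$ treatments, and these pairs have no mismatch. At most $n_0$ further pairs, all counted in layer one, are disturbed. The mismatch indicator of every other pair is its own Bernoulli($\nu$) flip.

The probability of an alarm in layer zero is at most

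$$q_0\,2^{n_0}\nu^{n_0/4}\le2\,(2\nu^{1/8})^{n_0}.$$

For $\ell\ge1$ we have $n_0\le\phi_\ell n_\ell/8$. By Hoeffding's inequality, the probability of an alarm in layer $\ell$ is at most

$$q_\ell\exp\big(-2(\phi_\ell/8)^2n_\ell\big)\le2\,(2/e)^{y_\ell}.$$

These bounds sum to less than $0.1$, which proves (i).

**5) Small actions fail when $I$ is unknown.** Fix $(B,b)$ with $|B|<\phi_hn_h$, and choose $I$ uniformly. If some root is not set, the value is at most $\nu$.

Otherwise, let $f_\ell$ be the fraction of layer $\ell$ that lies in $B$. Since $f_0=\phi_0$ and $f_h<\phi_h$, some $\ell<h$ has $f_\ell\ge\phi_\ell$ and $f_{\ell+1}<\phi_{\ell+1}$. Write $f=f_\ell$ and $n=n_\ell$, and note that $f^2n\ge1$.

The fraction of layer-$\ell$ vertices whose special child is set has mean $f_{\ell+1}<f/100$. By Markov's inequality, it is at most $f/5$ with probability at least $0.95$. Fix such an $I$.

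At least $0.8fn$ set vertices in layer $\ell$ have an untouched special child, whose $\alpha$ is a fresh fair coin. With probability at least $1/2$, these pairs give at least $0.4fn$ mismatches.

The untouched vertices of layer $\ell$ give Binomial$((1-f)n,\nu)$ mismatches with their special children. By Chebyshev's inequality, this count is at least $\nu(1-f)n-0.1fn$, except with probability at most $100\nu/(f^2n)\le100\nu$.

When both events occur,

$$Z_{\ell,i_\ell}\ge\nu n+(0.3-\nu)fn\ge(\nu+\phi_\ell/4)\,n.$$

An alarm therefore has probability at least $0.95\,(1/2-100\nu)\ge0.45$. So the value of $(B,b)$, averaged over $I$, is at most $0.55$. The same holds for every mixture of such actions. Together with (7), this proves (ii). ∎

### A.6 Proof of Proposition 3.10

Let $\nu$ be a sufficiently small absolute constant. Take a complete binary tree of depth $h\ge1$, with all edges directed toward its root $z$. Each vertex carries bits $(\alpha_v,\beta_v)$, where $\beta_v$ is a fresh fair coin. At a leaf, $\alpha_v$ is also a fair coin. At an internal vertex, $\alpha_v$ is the sum modulo two of the $\beta$ bits of its two causal parents, flipped with probability $\nu$. Call an internal vertex *faulty* if $\alpha_v$ differs from this sum.

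Add two adjacent treatments $u,u'$ with values in $\{0,1,2,3\}$, both with parent $z$. Given $\beta_z$, their joint law is proportional to the following weights: $1$ for $(0,0)$, $\nu$ for each of the two *good* pairs $(1,2+\beta_z)$ and $(2+\beta_z,1)$, and $\nu^2$ for every other pair.

The two orientations of the edge between $u$ and $u'$ give Markov equivalent DAGs with $m=2^{h+1}+1$ vertices and maximum degree four. An extra independent bit per treatment gives faithfulness, as in A.5. Overlap holds with an absolute constant.

An alarm occurs if some connected set $C\ni z$ of internal tree vertices contains at least $|C|/8$ faulty vertices. Set $Y=1$ exactly when the pair is good and there is no alarm.

There are at most $4^r$ such sets of size $r$. Without an intervention on the tree, an alarm therefore has probability at most $\sum_{r\ge1}(8\nu^{1/8})^r$. Setting the causally earlier of $u,u'$ to $1$ produces a good pair with probability $1/(1+3\nu)$. Hence $V_1^\star\ge0.9$.

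Now fix an action with $|B|<(3/2)^h$, and first suppose that $z\notin B$.

- If both $u$ and $u'$ are set, the pair is good with probability at most $1/2$.
- If neither is set, it is good with probability at most $2\nu$.
- If exactly one is set, then in one of the two DAGs the other comes first and equals $0$ with probability at least $1-3\nu$.

In each case, the average value over the two DAGs is at most $0.55$.

Suppose instead that $z\in B$. Let $C$ be the component of $z$ among the set tree vertices, and let $C_\ell$ be its part of depth at most $\ell$. Since $|C_0|=1$ and $|C_h|<(3/2)^h$, some $\ell<h$ has $|C_{\ell+1}|<\tfrac32|C_\ell|$.

The set $C_\ell$ has $|C_\ell|+1$ causal parents outside it, and fewer than $|C_\ell|/2$ of them are set. So at least $|C_\ell|/4$ of its vertices have an untouched parent. These vertices are faulty independently, each with probability $1/2$. An alarm therefore occurs with probability at least $1/2$.

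The bound on the average value extends to mixtures of actions. Finally, $(3/2)^h\ge2^{h/2}=\sqrt{(m-1)/2}$. ∎

### A.7 Proof of Theorem 4.1

Let $\widehat P$ be the empirical distribution. Conditioning successively in topological order gives $P(T_W=w)\ge\eta^{|W|}$ for every cell. Each domain has at most $1/\eta$ values, so there are at most $(2m/\eta)^{k\omega}$ cells with $|W|\le k\omega$.

For such a cell, let $\mathcal E$ be either $\{T_W=w\}$ or $\{T_W=w,\,Y=1\}$. By Bernstein's inequality,

$$|\widehat P(\mathcal E)-P(\mathcal E)|\le(\varepsilon/3)\,P(T_W=w)$$

fails with probability at most $2\exp(-n\varepsilon^2\eta^{k\omega}/27)$. By the choice of $n$, all these inequalities hold with probability at least $1-\delta$.

For $|B|\le k$, a tilt is a positive function of $T_W$ for some $W\supseteq B$ with $|W|\le k\omega$. Sum the inequalities with weights $\rho(w)$ over the values $w$ that extend $b$. The empirical versions of $E[\rho Y\mathbf 1\{T_B=b\}]$ and $E[\rho\mathbf 1\{T_B=b\}]$ then each have error at most $(\varepsilon/3)\,E[\rho\mathbf 1\{T_B=b\}]$. Their ratio differs from $\theta_\rho(B,b)$ by at most

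$$\frac{2\varepsilon/3}{1-\varepsilon/3}\le\varepsilon.$$

Thus $|\widehat\ell-\underline\theta|\le\varepsilon$ on all cells with $|B|\le k$. Lemma 3.5 and the choice of $(\widehat B,\widehat b)$ give the two inequalities of the theorem. Corollary 3.7 gives the last claim. ∎
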